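\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{A short convergence proof for the Broyden quasi-Newton secant-type method for constrained mixed generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the local convergence theorem of da Silva Junior, Ferreira and Silva for a Broyden secant-type method with feasible inexact projections. Each subproblem is written as the original inclusion with a Lipschitz right-hand side that vanishes at the current iterate. A geometric series then gives both its solvability and the contraction estimate, without an auxiliary linearized mapping or a perturbation theorem. We also make precise the sense in which the sequence is unique. As a complement, we obtain an eventual q-linear rate for arbitrary inexact projections whose forcing terms have supremum below one.
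\end{abstract}

\noindent
{\bf Keywords:} Constrained generalized equations, Broyden update, divided differences, feasible inexact projection, metric regularity, local convergence.

\medskip
\noindent
{\bf AMS subject classification:} 65K15, 49M15, 90C30.

\section{Introduction}

Generalized equations, whose study goes back to Robinson~\cite{Robinson}, place nonlinear systems, complementarity problems and variational inequalities in one format. Newton-type methods for them have been investigated since the work of Josephy~\cite{Josephy}, usually under a regularity assumption at a solution; see~\cite{DRbook} for an account. The problem considered here is
\begin{equation}\label{eq:problem}
\mbox{find}\quad x\in C\quad\mbox{such that}\quad 0\in H(x):=f(x)+g(x)+F(x).
\end{equation}
Throughout, $\Omega\subseteq\mathbb R^n$ is open, $C\subseteq\Omega$ is closed and convex, $f:\Omega\to\mathbb R^n$ is continuously differentiable, $g:\Omega\to\mathbb R^n$ is continuous, and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph.

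Several methods for \eqref{eq:problem} are built on the subproblem
\begin{equation}\label{eq:sub}
0\in f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y_k-x_k)+F(y_k),
\end{equation}
in which $[x_{k-1},x_k;g]$ is a divided difference. Without constraints and with $B_k=f'(x_k)$, it was studied by C\u{a}tina\c{s}~\cite{Catinas} for equations and by Geoffroy and Pi\'etrus~\cite{GP} for inclusions. For $g=0$, Arag\'on Artacho, Belyakov, Dontchev and L\'opez~\cite{ABDL} analyzed the Broyden update under metric regularity. Constraints were handled by inexact projections in~\cite{GM,OFS}, and Andreani, Carvalho, Secchin and Silva~\cite{ACSS} combined these projections with quasi-Newton updates.

Da Silva Junior, Ferreira and Silva~\cite[Theorem~6]{SFS} treated the full problem \eqref{eq:problem}. Their proof rests on a quantitative perturbation theorem for metric regularity taken from~\cite{ABDL}. This theorem is applied first to pass from $H$ to a partial linearization at the solution, and then to pass from that linearization to each subproblem. Its radii and moduli lead to a system of coupled conditions on the constants.

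In this paper, we prove their theorem from the definitions. Set
\begin{equation}\label{eq:r}
r_k(u):=(f+g)(u)-(f+g)(x_k)-\big(B_k+[x_{k-1},x_k;g]\big)(u-x_k).
\end{equation}
Then \eqref{eq:sub} says exactly that $r_k(y_k)\in H(y_k)$. Near a solution $x_*$, the function $r_k$ is Lipschitz with a constant $\mu$ slightly larger than $\|B_0-f'(x_*)\|$, and $r_k(x_k)=0$. If $\kappa$ is the regularity constant of $H$, successive approximation from $x_*$ produces a solution with
\[
\|y_k-x_*\|\le\big(\kappa\mu+(\kappa\mu)^2+\cdots\big)\|x_k-x_*\|,
\]
and this factor is less than one when $\kappa\mu<1/2$. A single induction completes the proof.

The ingredients are classical. The successive approximation is the Lyusternik--Graves iteration, in the coincidence-point form of Arutyunov~\cite{Arutyunov} and Dontchev and Frankowska~\cite{DF}; a coincidence theorem is applied to inexact Newton methods in~\cite{DR}. Viewing a step as a perturbation of the original inclusion is familiar from rate estimates under subregularity, as in~\cite{CDK}. The estimates for the update go back to Broyden, Dennis and Mor\'e~\cite{BDM}, and the outer induction follows the pattern of~\cite{ABDL}. The simplification comes from running the iteration on $H$ itself. None of these works is invoked in our proofs.

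Two points about the statement in~\cite{SFS} need care (we refer throughout to its arXiv version). First, condition~(25) in its proof forces $2\kappa\|B_0-f'(x_*)\|+\sqrt{2\theta_0}<1$, where $\theta_0$ is the first forcing term. The hypotheses do not imply this, and we do not assume it. Second, the uniqueness assertion has to be read locally and for a fixed projection rule. This is the form supported by the argument of~\cite{SFS} and the form we prove; the unrestricted reading is false (Example~\ref{ex}).

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:method} recalls the method and proves the convergence theorem, followed by a complement on arbitrary inexact projections. Section~\ref{sec:concl} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B_\rho[x]$ for the closed ball with center $x$ and radius $\rho$. The distance from $x$ to a set $D$ is $d(x,D)$, with $d(x,\emptyset)=+\infty$.

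\subsection{Divided Differences}

\begin{definition}
First and second order \emph{divided differences} of $g$ are linear operators $[x,y;g]$ and bilinear operators $[x,y,z;g]$ such that
\[
[x,y;g](y-x)=g(y)-g(x),\qquad [x,y,z;g](z-x)=[y,z;g]-[x,y;g],
\]
with $[x,x;g]=g'(x)$ when the derivative exists.
\end{definition}

Suppose that the second order differences are bounded by $M$ on $\Omega$, and let $x',x,u,v$ lie in a closed ball of radius $\rho$ contained in $\Omega$. Adding and subtracting $[x,u;g]$ gives
\begin{equation}\label{eq:dd}
\big\|[u,v;g]-[x',x;g]\big\|\le M\|v-x\|+M\|u-x'\|\le4M\rho .
\end{equation}

\begin{remark}
As in the proof in~\cite{SFS}, nodes may coincide. If the bound is assumed only for distinct nodes, then \eqref{eq:dd} holds with $2M$ in place of $M$, which serves equally well. Indeed, for $x'\ne x$ and $u\neq v$, use the four consecutive triples of $x',x,p,q,u,v$, where $p,q$ are two new points of the ball. On shrinking balls, this estimate shows that $[u,v;g]$ has a limit as $u,v\to x$. The limit is $g'(x)$, so the estimate extends to coincident nodes.
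\end{remark}

\subsection{Set-valued mappings}

Let $H^{-1}(v):=\{u\in\Omega: v\in H(u)\}$. Since $f+g$ is continuous and $F$ has closed graph, the graph of $H$ over any closed ball contained in $\Omega$ is closed.

\begin{definition}\label{def:mr}
The mapping $H$ is \emph{metrically regular} at $x_*$ for $0$ with constants $\kappa,a,b>0$ if $0\in H(x_*)$, $B_a[x_*]\subset\Omega$, and
\begin{equation}\label{eq:mr}
d\big(u,H^{-1}(v)\big)\le\kappa\, d\big(v,H(u)\big),\qquad\forall\,u\in B_a[x_*],\quad v\in B_b[0].
\end{equation}
It is \emph{strongly metrically regular} there if, for some such constants, $H^{-1}(v)\cap B_a[x_*]$ is a singleton for each $v\in B_b[0]$.
\end{definition}

\section{Broyden Quasi-Newton Secant-Type Method}\label{sec:method}

The method alternates the subproblem \eqref{eq:sub} with an approximate projection onto $C$, in the following sense~\cite{OFS}.

\begin{definition}
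For $y\in\mathbb R^n$, $x\in C$ and $\theta\ge0$, the set of \emph{feasible inexact projections} is
\[
P_C(y,x,\theta):=\big\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2,\ \ \forall z\in C\big\}.
\]
\end{definition}

This set increases with $\theta$ and always contains the exact projection of $y$. We need one property of it, a slightly sharper form of an estimate in~\cite{GM}.

\begin{lemma}\label{lem:proj}
If $w\in P_C(y,x,\theta)$ and $z\in C$, then $\|w-z\|\le\|y-z\|+\sqrt\theta\,\|y-x\|$.
\end{lemma}
\begin{proof}
We have $\|w-z\|^2=\langle y-z,w-z\rangle+\langle y-w,z-w\rangle\le\|y-z\|\|w-z\|+\theta\|y-x\|^2$. For nonnegative numbers, $t^2\le\alpha t+\beta^2$ implies $t\le\alpha+\beta$.
\end{proof}

In~\cite{SFS}, the projection is computed by the conditional gradient (CondG) procedure. From a chosen $w\in C$, it finds a maximizer $z$ of $\langle y-w,z-w\rangle$ over $C$, and returns $w$ if the maximum is at most $\theta\|y-x\|^2$. Otherwise it replaces $w$ by the point of the segment $[w,z]$ nearest to $y$ and repeats. Its possible outputs are exactly the points of $P_C(y,x,\theta)$, since each of them is returned when chosen as the starting point.

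\begin{algorithm}\label{alg}
{\bf (Inexact Broyden Quasi-Newton Secant-Type Method~\cite{SFS})}
\begin{description}
\item[Step 0] Take $x_{-1},x_0\in C$, a matrix $B_0$ and forcing terms $\theta_k\ge0$. Put $k=0$.
\item[Step 1] Find a solution $y_k$ of \eqref{eq:sub}. With $s_k:=y_k-x_k$, put
\begin{equation}\label{eq:update}
B_{k+1}:=B_k+\frac{\big(f(y_k)-f(x_k)-B_ks_k\big)s_k^\top}{\|s_k\|^2}.
\end{equation}
\item[Step 2] Put $x_{k+1}=y_k$ if $y_k\in C$, and take $x_{k+1}\in P_C(y_k,x_k,\theta_k)$ otherwise.
\item[Step 3] Increase $k$ by one and go to Step 1.
\end{description}
\end{algorithm}

The algorithm of~\cite{SFS} also stops when $0\in H(x_k)$, but its analysis assumes that the sequence is infinite. We therefore omit the test, which only truncates the sequences constructed below. We put $B_{k+1}=B_k$ if $s_k=0$; this can happen only when $0\in H(x_k)$.

\subsection{Convergence analysis}\label{sec:conv}

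The assumptions are those of~\cite{SFS}:
\begin{itemize}
\item[{\bf (A0)}] $f'$ is Lipschitz continuous on $\Omega$ with constant $L>0$.
\item[{\bf (A1)}] $\|[x,y,z;g]\|\le M$ for all $x,y,z\in\Omega$.
\item[{\bf (A2)}] $H$ is metrically regular at $x_*$ for $0$ with constants $\kappa,a,b>0$.
\end{itemize}
The initial matrix is assumed to satisfy
\begin{equation}\label{eq:delta}
\delta:=\|B_0-f'(x_*)\|<\frac1{2\kappa}.
\end{equation}
When $H$ is also strongly metrically regular, we decrease $a$ and $b$ so that $H^{-1}(v)\cap B_a[x_*]$ has at most one point for $\|v\|\le b$. This preserves {\bf (A2)}.

After a translation, \emph{we take $x_*=0$ everywhere except in the statements of the theorems}, and we write $E_k:=B_k-f'(0)$. By {\bf (A0)} and the mean value inequality,
\begin{equation}\label{eq:mv}
\|f(v)-f(u)-f'(0)(v-u)\|\le L\max\{\|u\|,\|v\|\}\,\|v-u\|,\qquad\forall\,u,v\in B_a[0].
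\end{equation}
We use two constants: a number $\mu>\delta$ with $\lambda:=\kappa\mu<1/2$, and then a radius $\rho>0$ so small that
\begin{equation}\label{eq:rho}
2\rho\le a,\qquad 2\mu\rho\le b,\qquad \delta+(2L+4M)\rho\le\mu .
\end{equation}
We first solve the subproblem.

\begin{lemma}\label{lem:step}
Let $x_{k-1},x_k\in B_\rho[0]$ and $\|E_k\|\le\delta+L\rho$. Then \eqref{eq:sub} has a solution $y_k$ with
\begin{equation}\label{eq:step}
\|y_k\|\le\frac{\kappa}{1-\lambda}\|r_k(0)\|\le\frac{\lambda}{1-\lambda}\|x_k\|\le\|x_k\|.
\end{equation}
If $H$ is strongly metrically regular at $0$ for $0$, then \eqref{eq:sub} has no other solution in $B_\rho[0]$.
\end{lemma}
\begin{proof}
Write $r=r_k$; we must solve $r(y)\in H(y)$. For $u,v\in B_\rho[0]$, definition \eqref{eq:r} gives
\[
r(v)-r(u)=-E_k(v-u)+\big(f(v)-f(u)-f'(0)(v-u)\big)+\big([u,v;g]-[x_{k-1},x_k;g]\big)(v-u).
\]
Hence, by \eqref{eq:dd}, \eqref{eq:mv} and \eqref{eq:rho},
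\begin{equation}\label{eq:lip}
\|r(v)-r(u)\|\le\|E_k(v-u)\|+(L+4M)\rho\|v-u\|\le\mu\|v-u\|.
\end{equation}
Since $r(x_k)=0$, it follows that $\|r(0)\|\le\mu\|x_k\|$ and that $\|r(u)\|\le2\mu\rho\le b$ on $B_\rho[0]$.

Put $u_0=0$ and $\Delta_j:=d(r(u_j),H(u_j))$. Suppose that $u_i\in B_\rho[0]$ and $\Delta_i\le\lambda^i\|r(0)\|$ for $i\le j$, which holds for $j=0$ because $0\in H(0)$. By \eqref{eq:mr}, there is $u_{j+1}$ with
\[
r(u_j)\in H(u_{j+1}),\qquad\|u_{j+1}-u_j\|\le\kappa\Delta_j .
\]
The distance in \eqref{eq:mr} is attained here, since $\kappa\Delta_j<\rho$ and the graph of $H$ over $B_{2\rho}[0]$ is closed. Summing the steps gives $\|u_{j+1}\|\le\kappa\|r(0)\|/(1-\lambda)\le\rho$, and then \eqref{eq:lip} gives
\[
\Delta_{j+1}\le\|r(u_{j+1})-r(u_j)\|\le\lambda\Delta_j .
\]
Thus the construction continues and $(u_j)$ is a Cauchy sequence. Its limit $y_k$ satisfies \eqref{eq:step}, and $r(y_k)\in H(y_k)$ by closedness.

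In the strongly regular case, let $y,y'\in B_\rho[0]$ be solutions. By \eqref{eq:mr} and \eqref{eq:lip},
\[
d\big(y',H^{-1}(r(y))\big)\le\kappa\|r(y)-r(y')\|\le\lambda\|y-y'\|<\rho .
\]
The only point of $H^{-1}(r(y))$ in $B_{2\rho}[0]$ is $y$, so the left side equals $\|y-y'\|$. Hence $y=y'$.
\end{proof}

Next we record the bounded deterioration of the update.

\begin{proposition}\label{prop:update}
If $\|y_k\|\le\|x_k\|\le a$, then $\|E_{k+1}\|\le\|E_k\|+L\|x_k\|$.
\end{proposition}
\begin{proof}
Put $p_k:=s_k/\|s_k\|$ and $\xi_k:=(f(y_k)-f(x_k)-f'(0)s_k)/\|s_k\|$, both being zero if $s_k=0$. By \eqref{eq:update} and \eqref{eq:mv},
\begin{equation}\label{eq:E}
E_{k+1}=E_k(I-p_kp_k^\top)+\xi_kp_k^\top,\qquad\|\xi_k\|\le L\|x_k\|.
\end{equation}
The claim follows because $I-p_kp_k^\top$ is an orthogonal projector.
\end{proof}

We can now prove~\cite[Theorem~6]{SFS}. Its hypothesis $\sup_k\theta_k<1/2$ is not needed.

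\begin{theorem}\label{thm:main}
Assume {\bf (A0)}--{\bf (A2)} and \eqref{eq:delta}, let $(\theta_k)\subset[0,+\infty)$, and fix any $\eta\in[0,(1-2\kappa\delta)^2)$. There are $\tau>0$ and $\gamma\in(0,1)$ such that, for all $x_{-1},x_0\in B_\tau[x_*]\cap C$, there is a sequence $(x_k)\subset B_\tau[x_*]\cap C$ generated by Algorithm~\ref{alg} with
\[
\|x_{k+1}-x_*\|\le\gamma\|x_k-x_*\|,\qquad k=0,1,\ldots.
\]
In its construction, Step~2 may return any point of the nonempty set $P_C(y_k,x_k,\min\{\theta_k,\eta\})$.

If $H$ is also strongly metrically regular at $x_*$ for $0$, then each $y_k$ is the only solution of \eqref{eq:sub} in $B_\tau[x_*]$. Thus, for each fixed rule selecting these projections, the sequence with $(y_k)\subset B_\tau[x_*]$ is unique.
\end{theorem}
\begin{proof}
If $x_*\notin C$, then $B_\tau[x_*]\cap C$ is empty for small $\tau$. So let $x_*=0\in C$. Choose $\mu>\delta$ with $2\kappa\mu+\sqrt\eta<1$, take $\rho$ as in \eqref{eq:rho}, and put
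\[
\gamma:=\frac{\lambda+\sqrt\eta}{1-\lambda}<1,\qquad\tau:=(1-\gamma)\rho .
\]
We show by induction that
\begin{equation}\label{eq:ind}
\|x_{k-1}\|\le\tau,\qquad\|x_k\|\le\gamma^k\tau,\qquad\|E_k\|\le\delta+L\rho(1-\gamma^k).
\end{equation}
This holds for $k=0$. If it holds for $k$, Lemma~\ref{lem:step} provides $y_k\in B_\tau[0]$ with $\|y_k\|\le\lambda\|x_k\|/(1-\lambda)$, and hence $\|s_k\|\le\|x_k\|/(1-\lambda)$. Since $x_{k+1}\in P_C(y_k,x_k,\eta)$, Lemma~\ref{lem:proj} with $z=0$ gives
\[
\|x_{k+1}\|\le\|y_k\|+\sqrt\eta\,\|s_k\|\le\gamma\|x_k\|,
\]
and Proposition~\ref{prop:update} gives $\|E_{k+1}\|\le\|E_k\|+L\gamma^k\tau\le\delta+L\rho(1-\gamma^{k+1})$. This proves \eqref{eq:ind} for $k+1$. The uniqueness of $y_k$ is the last assertion of Lemma~\ref{lem:step}.
\end{proof}

\subsection{Arbitrary inexact projections}\label{sec:arb}

The proof of the convergence theorem is complete, and this subsection is a complement to it. Let $\hat\theta:=\sup_k\theta_k$. If $2\kappa\delta+\hat\theta^{1/2}<1$, we may take $\eta=\hat\theta$, and Theorem~\ref{thm:main} allows every output of Step~2. For larger forcing terms, some outputs increase the error. The following example shows this, and also shows why uniqueness must be qualified.

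\begin{example}\label{ex}
In $\mathbb R^2$, let $f(x)=x$, $g=0$ and $F\equiv\{0\}$, so that $x_*=0$ and $\kappa=1$. Take
\[
C=\operatorname{conv}\{(0,0),(1,0),(-2,4)\},\qquad B_0=\frac15\begin{pmatrix}3&1\\-1&3\end{pmatrix},\qquad\theta_k\equiv\frac25 .
\]
Here $\delta=1/\sqrt5$, and all hypotheses of~\cite[Theorem~6]{SFS} hold. For small $t>0$ and $x_0=t(-2,4)$, we get $y_0=t(3,-1)\notin C$ and $\theta_0\|s_0\|^2=20t^2$.

(a) Start CondG at $x_0$. The first maximum is $5t+30t^2$, attained at $(1,0)$, so the procedure moves to $w=t(3,4)+O(t^2)$. More exactly, $w=y_0+c\nu$, where $\nu=(4t,1+2t)$ is normal to the segment from $x_0$ to $(1,0)$ and $c=5t(1-2t)/\|\nu\|^2\in(0,5t)$. Since $\langle\nu,w\rangle=4t$ and $\langle\nu,z\rangle\ge0$ on $C$, the next maximum is $4tc<20t^2$. Thus $x_1=w$, and $\|x_1\|/\|x_0\|\to5/\sqrt{20}>1$ as $t\to0$. No small ball around $x_*$ is invariant under all outputs of Step~2.

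(b) For $\eta>0$, all points of $C$ near the exact projection $(3t,0)$ lie in $P_C(y_0,x_0,\min\{\theta_0,\eta\})$. Each of them is the iterate $x_1$ of a sequence as in Theorem~\ref{thm:main}. So uniqueness requires a fixed projection rule.

(c) Redefine $F(\bar y):=\mathbb R^2$ at $\bar y=(0,-2)$. The hypotheses still hold with $a=b=1$, and now $\bar y$ also solves every subproblem. With exact projections, $x_1$ can be $(0,0)$ or $(3t,0)$. So uniqueness also requires $y_k$ to be taken near $x_*$.
\end{example}

Steps like the one in (a) occur only boundedly often, because each of them uses up a fixed amount of $\|E_k\|_F^2$. This gives an eventual q-linear rate however the projections are computed, in particular when CondG is started at $x_k$.

\begin{theorem}\label{thm:arb}
Assume {\bf (A0)}--{\bf (A2)}, \eqref{eq:delta}, $x_*\in C$ and $\sigma:=\hat\theta^{1/2}<\gamma<1$. There are $\rho\ge\tau>0$ and $N>0$ with the following property. For all $x_{-1},x_0\in B_\tau[x_*]\cap C$, the points $y_k$ can be chosen in $B_\rho[x_*]$ so that, whatever Step~2 returns, $\|x_k-x_*\|\le\rho\gamma^k$ for all $k\ge0$, and
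\[
\|x_{k+1}-x_*\|\le\gamma\|x_k-x_*\|\qquad\text{for all but at most $N$ indices }k\ge0.
\]
Under strong metric regularity, $y_k$ is the only solution of \eqref{eq:sub} in $B_\rho[x_*]$.
\end{theorem}
\begin{proof}
Fix $\mu\in(\delta,1/(2\kappa))$ and put $\varepsilon:=(\gamma-\sigma)(1-2\lambda)/(8\kappa)$. Take $\rho$ satisfying \eqref{eq:rho} and $(L+4M)\rho\le\varepsilon$, and put
\[
N:=n\mu^2/\varepsilon^2,\qquad\tau:=(1-\gamma)(\gamma/3)^N\rho .
\]
Suppose that $\|x_j\|\le(1-\gamma)\gamma^j\rho$ for $0\le j\le k$, the earlier $y_j$ having been supplied by Lemma~\ref{lem:step}. This holds for $k=0$. Then $\sum_{j=0}^k\|x_j\|\le\rho$, so $\|E_k\|\le\delta+L\rho$ by Proposition~\ref{prop:update}. Lemma~\ref{lem:step} now supplies $y_k$, with uniqueness in the strongly regular case.

The two terms in \eqref{eq:E} are orthogonal in the Frobenius inner product, so $\|E_{j+1}\|_F^2=\|E_j\|_F^2-\|E_jp_j\|^2+\|\xi_j\|^2$. Summing, we obtain
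\[
\sum_{j=0}^k\|E_jp_j\|^2\le n\delta^2+L^2\rho^2\le n\mu^2 .
\]
Hence at most $N$ indices $j\le k$ have $\|E_jp_j\|>\varepsilon$. For every $j\le k$, Lemma~\ref{lem:proj} and \eqref{eq:step} give
\begin{equation}\label{eq:crude}
\|x_{j+1}\|\le2\|y_j\|+\sigma\|x_j\|\le3\|x_j\|.
\end{equation}
Now let $\|E_jp_j\|\le\varepsilon$. Since $r_j(x_j)=0$, the first inequality in \eqref{eq:lip} gives $\|r_j(y_j)\|\le2\varepsilon\|s_j\|\le4\varepsilon\|x_j\|$. By \eqref{eq:step} and \eqref{eq:lip},
\[
(1-\lambda)\|y_j\|\le\kappa\|r_j(0)\|\le4\kappa\varepsilon\|x_j\|+\lambda\|y_j\|.
\]
Thus $2\|y_j\|\le(\gamma-\sigma)\|x_j\|$, and \eqref{eq:crude} yields $\|x_{j+1}\|\le\gamma\|x_j\|$ for these indices. Consequently,
\[
\|x_{k+1}\|\le(3/\gamma)^N\gamma^{k+1}\tau=(1-\gamma)\gamma^{k+1}\rho ,
\]
which completes the induction. As $N$ does not depend on $k$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

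The local convergence of the Broyden secant-type method follows from the Lipschitz bound \eqref{eq:lip}, a geometric series and a short induction, with metric regularity applied only to the original mapping. Sufficiently accurate projections, which are always admissible, contract the error from the first step. Arbitrary projections with $\sup_k\theta_k<1$ do so at all but boundedly many steps. Our bound on the number of exceptional steps grows with the dimension, and we do not know whether this dependence is necessary.

\begin{thebibliography}{99}
\small

\bibitem{ACSS} R.~Andreani, R.~M.~Carvalho, L.~D.~Secchin, and G.~N.~Silva. Convergence of quasi-Newton methods for solving constrained generalized equations. \emph{ESAIM Control Optim. Calc. Var.}, 28, article~32, 2022.

\bibitem{ABDL} F.~J.~Arag\'on Artacho, A.~Belyakov, A.~L.~Dontchev, and M.~L\'opez. Local convergence of quasi-Newton methods under metric regularity. \emph{Comput. Optim. Appl.}, 58:225--247, 2014.

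\bibitem{Arutyunov} A.~V.~Arutyunov. Covering mappings in metric spaces and fixed points. \emph{Dokl. Math.}, 76:665--668, 2007.

\bibitem{BDM} C.~G.~Broyden, J.~E.~Dennis, Jr., and J.~J.~Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12:223--245, 1973.

\bibitem{Catinas} E.~C\u{a}tina\c{s}. On some iterative methods for solving nonlinear equations. \emph{Rev. Anal. Num\'er. Th\'eor. Approx.}, 23:47--53, 1994.

\bibitem{CDK} R.~Cibulka, A.~L.~Dontchev, and A.~Y.~Kruger. Strong metric subregularity of mappings in variational analysis and optimization. \emph{J. Math. Anal. Appl.}, 457:1247--1282, 2018.

\bibitem{SFS} P.~C.~da Silva Junior, O.~P.~Ferreira, and G.~N.~Silva. Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations. \emph{J. Nonlinear Var. Anal.}, 9(4):523--538, 2025. arXiv:2503.06206.

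\bibitem{OFS} F.~R.~de Oliveira, O.~P.~Ferreira, and G.~N.~Silva. Newton's method with feasible inexact projections for solving constrained generalized equations. \emph{Comput. Optim. Appl.}, 72:159--177, 2019.

\bibitem{DF} A.~L.~Dontchev and H.~Frankowska. Lyusternik--Graves theorem and fixed points. \emph{Proc. Amer. Math. Soc.}, 139:521--534, 2011.

\bibitem{DR} A.~L.~Dontchev and R.~T.~Rockafellar. Convergence of inexact Newton methods for generalized equations. \emph{Math. Program.}, 139:115--137, 2013.

\bibitem{DRbook} A.~L.~Dontchev and R.~T.~Rockafellar. \emph{Implicit Functions and Solution Mappings}. Springer, second edition, 2014.

\bibitem{GP} M.~H.~Geoffroy and A.~Pi\'etrus. Local convergence of some iterative methods for generalized equations. \emph{J. Math. Anal. Appl.}, 290:497--505, 2004.

\bibitem{GM} M.~L.~N.~Gon\c{c}alves and J.~G.~Melo. A Newton conditional gradient method for constrained nonlinear systems. \emph{J. Comput. Appl. Math.}, 311:473--483, 2017.

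\bibitem{Josephy} N.~H.~Josephy. Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin--Madison, 1979.

\bibitem{Robinson} S.~M.~Robinson. Strongly regular generalized equations. \emph{Math. Oper. Res.}, 5:43--62, 1980.

\end{thebibliography}

\end{document}
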